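\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\tr}{\textup{Tr}}
\newcommand{\ran}{\textup{ran}\,}
\newcommand{\supp}{\textup{supp}\,}
\newcommand{\al}{\alpha}
\newcommand{\eN}{{\mathcal N}}
\newcommand{\eK}{{\mathcal K}}
\newcommand{\eC}{{\mathcal C}}
\newcommand{\eI}{{\mathcal I}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\G}{\Gamma}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\ra}{\rangle}
\newcommand{\la}{\langle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Quantum tiles and perfect codes]{Quantum tiles and perfect codes for channels from abelian group schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the dephasing channel that translates its input by an unknown element of a subset $E$ of a finite abelian group. We prove that three properties are equivalent: the channel, with some finite-dimensional noiseless ancilla, has a quantum code meeting the Hamming bound; $E$ tiles the group with projection-valued weights; and $E$ has an orthogonal basis of vector-valued characters. Thus Fuglede's conjecture becomes true in all finite abelian groups once coefficients of arbitrary finite dimension are allowed. These properties are undecidable for $E\subseteq\F_2^n$, with $n$ part of the input. So is the question whether $E$ is a Cartesian factor of a spectral set in a finite abelian group. When the properties hold, we determine the zero-error quantum capacity and the entanglement-assisted zero-error capacity. For explicit $E\subseteq \F_2^n$ the former is $(1/2-o(1))n$, while codeword stabilized codes of every block length have rate $o(n)$; the constant $1/2$ is optimal for these channels. Finally, the zero-error quantum capacity is not additive on this class.
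\end{abstract}

\maketitle

\section{Introduction}

Feng and Severini \cite{FS} proposed to use the matrices of an association scheme as Kraus operators, and to explain the zero-error parameters \cite{DSW} of the resulting channel by the combinatorics of the scheme. If all the matrices are used, the non-commutative graph is an algebra. If only some are used, it is in general not an algebra, and one meets a coding problem. We treat this problem for the scheme of a finite abelian group $\G$, which refines every translation scheme on $\G$, including the Hamming and cyclotomic schemes. The Kraus operators are the translations by elements of a set $E\subseteq\G$. They are normal and commute, as in the Hypothesis of \cite{FS}. The ordinary quantum capacity of such dephasing channels is additive and has a single-letter formula \cite{DS}. Exact correction is much less understood: the general construction of Knill, Laflamme and Viola \cite{KLV} gives a bound of Gilbert--Varshamov type, and the Hamming bound permits half as much redundancy.

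A classical code meets the Hamming bound exactly when its translates of $E$ tile $\G$. Fuglede \cite{Fug} conjectured that a set tiles if and only if it is \emph{spectral}, that is, it has an orthogonal basis of characters. Both implications fail in finite abelian groups, and consequently in Euclidean space \cite{Tao,KM,Zhang}. Tiles and spectral sets share a linear programming property called weak tiling \cite{LM}, which implies neither \cite{KLMS}. We show that the two notions coincide when they are given finite-dimensional coefficients. We call the resulting sets quantum tiles, and prove that they are exactly the sets whose channel has a perfect quantum code with a noiseless ancilla (Theorem \ref{t_main}). Behind this is a duality: every subset of $\G$, linear or not, has a projection-valued dual whose inner distribution is its MacWilliams transform (Theorem \ref{t_dual}).

The last two open problems of \cite{FS} ask for capacities and for a classification. We prove that no algorithm decides whether a subset of $\F_2^n$ is a quantum tile, or whether it is a factor of a spectral set (Theorem \ref{t_undec}). Undecidability was known for restricted entanglement-assisted one-shot capacities \cite{BMZ} and for the quantum capacity of general channels \cite{Xiao}. Here the noise consists of bit flips only, and the second question does not mention quantum theory. For every quantum tile we find the zero-error quantum capacity and the entanglement-assisted zero-error capacity, with no ancilla, and show that unitary encodings achieve the latter (Theorem \ref{t_cap}). We do not prove that either capacity is uncomputable.

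Quantum tiles can pack very badly in the classical sense. The nonadditive codes of \cite{YCO,GSSSZ} beat stabilizer codes but are codeword stabilized \cite{CSSZ}. We give quantum tiles in $\F_2^n$ for which general codes beat all codeword stabilized codes by $(1/2-o(1))n$ qubits per use, the largest gap possible for bit flips (Theorem \ref{t_gap}). We also show that the zero-error quantum capacity, known to be non-additive for general channels \cite{Duan,CS}, is non-additive for commuting Kraus operators (Theorem \ref{t_nonadd}).

Section 2 contains the definitions and the duality. The characterization is in Section 3 and its undecidability in Section 4. Sections 5, 6 and 7 concern capacities. Logarithms are to base $2$, and all Hilbert spaces are finite dimensional.

\section{Quantum channels from abelian group schemes}

\subsection{Channels and codes}
Let $\G$ be a finite abelian group with character group $\hG$. The matrices of its group scheme are the translations $X^t|g\ra=|g+t\ra$ of $\ell^2(\G)$. For a nonempty $E\subseteq\G$, the channel and its non-commutative graph are
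\[
\eN_E(\rho)=\frac1{|E|}\sum_{e\in E}X^e\rho X^{-e},\qquad S_E=span\{X^t:\,t\in E-E\}.
\]
Note that $S_E\otimes S_{E'}=S_{E\times E'}$. Adding a noiseless ancilla of dimension $d$ replaces $S_E$ by $S_E\otimes I_d$. For $\G=\F_2^n$ the errors are bit flips on $n$ qubits, or phase flips after a change of basis.

\begin{definition}
A \emph{code} for a non-commutative graph $S$ is a subspace whose projection $\Pi$ satisfies $\Pi S\Pi=\C\Pi$ \cite{KL}. The \emph{quantum independence number} $\al_q(S)$ is the largest dimension of a code. The \emph{zero-error quantum capacity} is $Q_0(S)=\lim_{r}\frac1r\log\al_q(S^{\otimes r})$.
\end{definition}

A code for $S_E$ or $S_E\otimes I_d$ is \emph{pure} if $\Pi X^t\Pi=0$ for all nonzero $t\in E-E$. A \emph{classical code} for $E$ is a set $C\subseteq\G$ with no nonzero difference in $E-E$. It spans a pure code. Our upper bounds do not assume purity.\\

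\noindent{\bf Remark:} Section 4 of \cite{FS} states that, for commuting normal Kraus operators, $\al_q(S)$ is the largest dimension of a subspace on which $S$ acts by scalars. In general this is only a lower bound. For $E=\{000,100,010,001\}\subseteq\F_2^3$ such subspaces have dimension $1$, but $\{000,111\}$ is a classical code.

\subsection{Quantum subsets}
Let $P=(P_g)_{g\in\G}$ be a family of orthogonal projections on a space $\eK$ of dimension $d\geq1$. Its \emph{size} is $\nu=\frac1d\sum_g\tr P_g$. We call $P$ a \emph{quantum subset} of $\G$ if $\nu>0$ and $\sum_gP_g=\nu I$. Its \emph{inner distribution} is then
\[
a(t)=\frac1{\nu d}\sum_g\tr(P_gP_{g+t}).
\]
For $d=1$ these are the usual notions. Delsarte \cite{Del} showed that the MacWilliams transform of the inner distribution of a subset is nonnegative. For a subgroup it is the inner distribution of the dual subgroup, but in general it need not come from any subset.

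\begin{thm}\label{t_dual}
Let $P$ be a quantum subset of $\G$ with size $\nu$ and inner distribution $a$. Then $\hG$ has a quantum subset with size $|\G|/\nu$ and inner distribution $\psi\mapsto\nu^{-1}\sum_ta(t)\psi(t)$.
\end{thm}

\begin{proof}
The space $\eK'=\bigoplus_g\ran P_g$ has dimension $\nu d$. For $\chi\in\hG$, define $J_\chi:\eK\to\eK'$ by $J_\chi v=\nu^{-1/2}(\chi(g)P_gv)_g$. Then
\begin{equation}\label{e_J}
J_\chi^\dag J_{\chi\psi}=\frac1\nu\sum_g\psi(g)P_g.
\end{equation}
In particular $J_\chi$ is an isometry, so $P'_\chi=J_\chi J_\chi^\dag$ is a projection. Orthogonality of characters gives $\sum_\chi P'_\chi=(|\G|/\nu)I$. Finally, $\tr(P'_\chi P'_{\chi\psi})$ is the squared Hilbert--Schmidt norm of \eqref{e_J}, which is $(d/\nu)\sum_ta(t)\psi(t)$. Sum over $\chi$ and divide by $(|\G|/\nu)\dim\eK'=|\G|d$.
\end{proof}

\subsection{Quantum tiles}

\begin{definition}
A family of projections $P$ is a \emph{complement} of $E$ if
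\begin{equation}\label{e_tile}
\sum_{e\in E}P_{g-e}=I,\quad\forall\,g\in\G.
\end{equation}
The set $E$ is a \emph{quantum tile} if it has a complement in some dimension $d\geq1$. It is \emph{vector-spectral} if, for some $d\geq1$, the space $\ell^2(E;\C^d)$ has an orthogonal basis of functions $e\mapsto\chi(e)v$, with $\chi\in\hG$ and $v\in\C^d$.
\end{definition}

The case $d=1$ gives tiles and spectral sets. We call $P$ a \emph{packing} for $E$ if $P_gP_h=0$ whenever $0\neq g-h\in E-E$. This is a projective packing of a Cayley graph in the sense of Roberson \cite{Rob}; see also \cite{MR}.

\begin{lemma}\label{l_pack}
Let $P$ be a family of projections of size $\nu$ on $\eK=\C^d$.
\begin{enumerate}
\item $P$ is a complement of $E$ if and only if it is a packing for $E$ and $\nu=|\G|/|E|$. In that case $P$ is a quantum subset.
\item If $P$ is a packing for $E$, then $S_E\otimes I_d$ has a pure code of dimension $\nu d$.
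\item If $P$ is a complement of $E$, then the functions $e\mapsto(\chi(e+g)P_gv)_g$, with $\chi\in\hG$ and $v$ in an orthogonal basis of $\eK$, form an orthogonal basis of $\ell^2(E;\bigoplus_g\ran P_g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Projections with sum $I$ are mutually orthogonal, so a complement is a packing. Summing \eqref{e_tile} over $g$ gives $|E|\sum_gP_g=|\G|I$. Conversely, for a packing the left sides of \eqref{e_tile} are $|\G|$ projections with total trace $|E|\nu d$. If this equals $|\G|d$, they all equal $I$.

(2) Take $\Pi=\sum_g|g\ra\la g|\otimes P_g$.

(3) The Fourier transform of \eqref{e_tile} says that $\big(\sum_e\psi(e)\big)\sum_g\psi(g)P_g=0$ for $\psi\neq1$. By \eqref{e_J}, the nonzero functions $e\mapsto\chi(e)J_\chi v$ are therefore orthogonal. Their number is $|\G|d=|E|\nu d$, the dimension of the space.
\end{proof}

\section{Quantum independence number}

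Choose an orthonormal basis $|\chi\ra$, $\chi\in\hG$, with $X^t|\chi\ra=\chi(t)|\chi\ra$. In this basis $S_E$ is a translation-invariant space of functions on $\hG$. The next lemma extends the translation-invariant cases of the bounds of Haemers \cite{Hae} and Lov\'asz \cite{Lov} to all quantum codes.

\begin{lemma}\label{l_bounds}
Let $f\in S_E$ with $\sum_\chi f(\chi)\neq0$.
\begin{enumerate}
\item $\al_q(S_E\otimes I_d)\leq d\,|\supp f|$ and $Q_0(S_E)\leq\log|\supp f|$.
\item If $f\geq0$ and $f(1)>0$, the same bounds hold with $\sum_\chi f(\chi)/f(1)$ in place of $|\supp f|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a code of dimension $K$, and let $M_\chi$ be the compression of $|\chi\ra\la\chi|\otimes I_d$ to it. The $M_\chi$ are positive semidefinite, have rank at most $d$, and sum to $I_K$. All translates of $f$ lie in $S_E$, so there are scalars $\lambda_\psi$ with
\begin{equation}\label{e_KL}
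\sum_\chi f(\chi\psi^{-1})M_\chi=\lambda_\psi I_K,\quad\forall\,\psi\in\hG.
\end{equation}
Summing over $\psi$ gives $\sum_\psi\lambda_\psi=\sum_\chi f(\chi)$. Hence some $\lambda_\psi$ is nonzero, and comparing ranks gives $K\leq d\,|\supp f|$. If $f\geq0$, then $f(1)M_\psi\leq\lambda_\psi I_K$, so that
\begin{equation}\label{e_tr}
\tr M_\psi\leq d\lambda_\psi/f(1).
\end{equation}
Summing over $\psi$ bounds $K$ as in (2). For the capacity, apply these bounds to $f^{\otimes r}\in S_{E^r}$.
\end{proof}

The choice $f(\chi)=|\sum_{e\in E}\chi(e)|^2$ gives the Hamming bounds
\begin{equation}\label{e_ham}
\al_q(S_E\otimes I_d)\leq d\,|\G|/|E|,\qquad Q_0(S_E)\leq\log(|\G|/|E|).
\end{equation}
A code attaining the first bound is \emph{perfect}.

\begin{thm}\label{t_main}
For a nonempty subset $E$ of a finite abelian group, the following are equivalent:
\begin{enumerate}
\item $E$ is a quantum tile;
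\item $S_E\otimes I_d$ has a perfect code for some $d$;
\item $E$ is vector-spectral.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{l_pack} shows that (1) implies (2).

Assume (2), and use the notation of the last proof with $f(\chi)=|\sum_e\chi(e)|^2$. Equality holds in \eqref{e_tr} for every $\psi$. Thus $Y=\{\psi:\lambda_\psi>0\}$ is the set of $\psi$ with $M_\psi\neq0$, and it is nonempty. For $\psi\in Y$, equality forces $f(1)M_\psi=\lambda_\psi R_\psi$, where $R_\psi$ is a projection of rank $d$. Compressing \eqref{e_KL} by $R_\psi$ gives
\[
\sum_{\chi\neq\psi}f(\chi\psi^{-1})R_\psi M_\chi R_\psi=0.
\]
All terms are positive semidefinite. Hence, for distinct $\chi,\psi\in Y$,
\begin{equation}\label{e_orth}
f(\chi\psi^{-1})R_\chi R_\psi=0.
\end{equation}
If $\chi\in Y$ and $f(\chi\psi^{-1})>0$, then $\psi\in Y$ by \eqref{e_KL}. So $Y$ contains a coset of the subgroup generated by $\supp f$. Keep the projections on this coset, and copy them to each other coset by a translation. Then \eqref{e_orth} holds for all distinct $\chi,\psi\in\hG$, because $f(\chi\psi^{-1})=0$ across different cosets. Now let $v$ run through an orthonormal basis of $\ran R_\chi$, for each $\chi$. By \eqref{e_orth}, the functions $e\mapsto\chi(e)v$ are orthogonal in $\ell^2(E;\C^K)$. There are $d|\G|=K|E|$ of them, which proves (3).

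Assume (3). Let $U_t$ multiply each basis function $e\mapsto\chi(e)v$ by $\chi(t)$. This is a unitary representation of $\G$, the analogue of the local translations of \cite{Fug}. Let $\delta_e:\ell^2(E;\C^d)\to\C^d$ be evaluation at $e\in E$. The map $\delta_eU_{-e}$ sends the basis function with data $(\chi,v)$ to $v$. It is therefore independent of $e$; call it $\delta$. Put $P_g=U_g\delta^\dag\delta U_{-g}$. Then $P_{-e}=\delta_e^\dag\delta_e$ is the projection onto the functions supported at $e$. Hence every $P_g$ is a projection, and $\sum_eP_{g-e}=U_g(\sum_eP_{-e})U_{-g}=I$.
\end{proof}

\noindent{\bf Remark:} The dimension changes between the two sides. A tile is vector-spectral in dimension $|\G|/|E|$, and a spectral set has a complement in dimension $|E|$. Fuglede's conjecture asks for dimension $1$ on both sides at once.

\section{Undecidability}

A \emph{linear system} is a finite list of equations $\sum_{v\in V_j}x_v=c_j$ over $\F_2$. We may assume that each $V_j$ is nonempty and that each variable occurs. An \emph{operator solution} consists of Hermitian unitaries $x_v$ on a nonzero finite-dimensional space such that, for each $j$, the $x_v$ with $v\in V_j$ commute and have product $(-1)^{c_j}I$. We use two known results.
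\begin{enumerate}
\item[(a)] It is undecidable whether a linear system has an operator solution. This is Slofstra's theorem on perfect finite-dimensional strategies for linear system games \cite{Slo}, in the form given by \cite{CM}.
\item[(b)] In a finitely generated group of complex matrices, each non-identity element has nontrivial image in some finite quotient \cite{Mal}.
\end{enumerate}

\begin{thm}\label{t_undec}
From a linear system one can compute $n$ and $E\subseteq\F_2^n$ for which the following are equivalent:
\begin{enumerate}
\item the system has an operator solution;
\item $E$ is a quantum tile;
\item $E\times E'$ is spectral in $\F_2^n\times\G'$, for some finite abelian group $\G'$ and some nonempty $E'\subseteq\G'$.
\end{enumerate}
Consequently, property (3) and the properties of Theorem \ref{t_main} are undecidable, given $n$ and $E\subseteq\F_2^n$.
\end{thm}

We need two lemmas. Stacking sets in layers is a device of Kolountzakis and Matolcsi \cite{KM}. Expressing functional equations by tilings follows Greenfeld and Tao \cite{GT}. In both cases we have to allow weights that do not commute.

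\begin{lemma}\label{l_layer}
Let $A$ be a finite abelian group, let $L_a\subseteq\G$ for $a\in A$, and put $E=\bigcup_aL_a\times\{a\}\subseteq\G\times A$. If $P$ is a complement of every $L_a$, then $(\delta_{a,0}P_g)_{(g,a)}$ is a complement of $E$. Conversely, if the $L_a$ are subgroups of equal order and $E$ is a quantum tile, then the $L_a$ have a common complement.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{e_tile}. For the second, let $(P_{(g,a)})$ be a complement of $E$. Every layer contains $0$, so $L_a\times A\subseteq E-E$ for all $a$. Hence the operators $\overline P_g=\sum_aP_{(g,a)}$ are projections, and they form a packing for each $L_a=L_a-L_a$. Their size is $|\G||A|/|E|=|\G|/|L_a|$, so Lemma \ref{l_pack} applies.
\end{proof}

Let $B$ and $F$ be finite vector spaces over $\F_2$. A \emph{configuration} assigns to each $b\in B$ a unitary representation $\phi\mapsto O_\phi(b)$ of the dual space $F^*$, all on one nonzero Hilbert space. Operators at different points need not commute. A \emph{rule} is a triple $(\phi,s,c)$ with $0\neq\phi\in F^*$, $0\neq s\in B$ and $c\in\F_2$. A configuration \emph{obeys} it if $O_\phi(b+s)=(-1)^cO_\phi(b)$ for all $b$.

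\begin{lemma}\label{l_rule}
The configurations obeying a set of rules correspond, through $O_\phi(b)=\sum_f(-1)^{\phi(f)}P_{(b,f)}$, to the common complements in $B\times F$ of $\{0\}\times F$ and the subspaces
\[
L_{(\phi,s,c)}=\{(\epsilon s,f):\ \epsilon\in\F_2,\ \phi(f)=\epsilon(1+c)\},
\]
one for each rule. All these subspaces have order $|F|$.
\end{lemma}

\begin{proof}
A complement of $\{0\}\times F$ is a projective measurement $(P_{(b,f)})_f$ for each $b$, which is the same as a configuration. Put $\zeta=(-1)^{\phi(f)}$. Equation \eqref{e_tile} for $L_{(\phi,s,c)}$ at the point $(b,f)$ reads
\[
\tfrac12\big(I+\zeta O_\phi(b)\big)+\tfrac12\big(I-(-1)^c\zeta O_\phi(b+s)\big)=I,
\]
and this is the rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_undec}]
\emph{Construction.} Let $\eI_j$ be the set of triples $i=(j,v,\epsilon)$ with $v\in V_j$ and $\epsilon\in\F_2$, and let $\eI=\bigcup_j\eI_j$. Let $B_0$ have a basis with one vector $p_v$ for each variable and one vector $q_j$ for each equation. Adjoin a vector $\tau$ to obtain $B_1$, and then vectors $\sigma_i$, $i\in\eI$, to obtain $B$. For $i=(j,v,\epsilon)$ put $s_i=q_j+p_v+\epsilon\tau$. Let $F^*$ have a basis consisting of vectors $\xi_v$ and $\eta_i$. The rules are:
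\begin{enumerate}
\item[(R1)] $(\xi_v,\sigma_i,0)$ for all $v,i$, and $(\eta_i,\sigma_{i'},0)$ for all $i\neq i'$;
\item[(R2)] $(\eta_i,s_i,0)$ and $(\xi_v+\eta_i,s_i+\sigma_i,0)$ for all $i=(j,v,\epsilon)$;
\item[(R3)] $\big(\sum_{i\in\eI_j}\eta_i,\ \sum_{i\in\eI_j}\sigma_i,\ c_j\big)$ for all $j$.
\end{enumerate}
Index the subspaces of Lemma \ref{l_rule} by a binary vector space $A$, with repetitions, and form $E\subseteq B\times F\times A$ as in Lemma \ref{l_layer}. By the two lemmas, $E$ is a quantum tile if and only if some configuration obeys the rules.

Rule (R1) says that at the point $b+\sum_iy_i\sigma_i$, with $b\in B_1$, the operator of $\xi_v$ has the form $Y_v(b)$ and that of $\eta_i$ has the form $Z_i(b,y_i)$.

\emph{(2) implies (1).} Take a configuration obeying the rules, and fix $b\in B_1$. Operators at one point commute. So the $Y_v(b)$ commute with each other and with all $Z_i(b,y)$, and $Z_i(b,y)$ commutes with $Z_{i'}(b,y')$ for $i\neq i'$ and all $y,y'$. For $i=(j,v,\epsilon)$, (R2) gives $Y_v(b+s_i)Z_i(b,1)=Y_v(b)Z_i(b,0)$, that is,
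\begin{equation}\label{e_shift}
Y_v(b+s_i)=Y_v(b)Z_i(b,0)Z_i(b,1).
\end{equation}
The right sides commute for different $i$, and hence so do the left sides. Multiply \eqref{e_shift} over $i\in\eI_j$. Each $Y_v(b)$ with $v\in V_j$ occurs twice and cancels. What remains is $\prod_iZ_i(b,0)\prod_iZ_i(b,1)$, which equals $(-1)^{c_j}I$ by (R3). Now take $b=q_j$. The operators $Y_v(p_v+\epsilon\tau)$, with $v\in V_j$ and $\epsilon\in\F_2$, commute and have product $(-1)^{c_j}I$. Thus $x_v=Y_v(p_v)Y_v(p_v+\tau)$ is an operator solution.

\emph{(1) implies (2).} Take an operator solution on $\eK$, and form the tensor product of copies of $\eK$ indexed by $B_0$. Write $x_v[w]$ for $x_v$ acting on copy $w$. For $b=w+\epsilon'\tau$, with $w\in B_0$, and for $i=(j,v,\epsilon)$, put
\[
Y_v(b)=x_v[w+p_v]^{\epsilon'},\qquad Z_i(b,y)=\big(Y_v(b)Y_v(b+s_i)\big)^y.
\]
For fixed $b$ these are products of the operators $x_v[w+p_v]$ and the operators $x_v[w+q_j]$ with $v\in V_j$. All of those commute, so we have a configuration, and it obeys (R1). Rule (R2) holds because $Z_i(b+s_i,y)=Z_i(b,y)$ and $Y_v(b)Z_i(b,y)=Y_v(b+ys_i)$. Changing $y_i$ for all $i\in\eI_j$ multiplies $\prod_{i\in\eI_j}Z_i(b,y_i)$ by $\prod_{v\in V_j}x_v[w+q_j]=(-1)^{c_j}I$. This is (R3).

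\emph{(2) implies (3).} Take a configuration obeying the rules. By (b), the group generated by its operators and $-I$ has a finite quotient $H$ in which $-I$ has image $z\neq1$. The element $z$ is central of order $2$. Let $H$ act by left translation on
\[
\eK=\{u:H\to\C\ :\ u(zh)=-u(h)\ \ \forall\,h\in H\}.
\]
Since $z$ acts as $-I$, this gives another configuration obeying the rules, and hence a complement $P$ of $E$ on $\eK$.

Let $H_b\leq H$ be the elementary abelian $2$-group generated by $z$ and the images of the operators at $b\in B$. Each nonzero $\ran P_g$ has the form
\[
\{u:\ u(ah)=\theta(a)u(h)\ \ \forall\,a\in H_b,\ h\in H\}
\]
for some $b$ and some character $\theta$ of $H_b$. Choose representatives $h_1,\dots,h_m$ of the right cosets of $H_b$. The functions $u_{g,k}(ah_l)=\theta(a)\exp(2\pi\sqrt{-1}\,kl/m)$, $1\leq k\leq m$, form an orthogonal basis of $\ran P_g$. Their values are $N$-th roots of unity, where $N=|H|$. In particular they all have the same norm.

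Let $E'$ be the set of all these pairs $(g,k)$. Apply Lemma \ref{l_pack}(3) to the orthogonal basis $1_{\{h\}}-1_{\{zh\}}$ of $\eK$, with $h$ running through representatives of $H/\la z\ra$. In the coordinates given by the $u_{g,k}$, it says that the functions
\[
(e,(g,k))\longmapsto\chi(e)\cdot\chi(g)\overline{u_{g,k}(h)},
\]
indexed by $\chi$ and $h$, form an orthogonal basis of $\ell^2(E\times E')$. Identify $E'$ with the standard generators of $\G'=(\Z/N\Z)^{E'}$. Every function from $E'$ to the $N$-th roots of unity extends to a character of $\G'$. Since $N$ is even, $E\times E'$ is spectral.

\emph{(3) implies (2).} An orthogonal basis of characters on $E\times E'$ shows that $E$ is vector-spectral, with coefficients in $\ell^2(E')$. Apply Theorem \ref{t_main}.

The last assertion now follows from (a).
\end{proof}

\noindent{\bf Remark:} For fixed $d$, the existence of a perfect code for $S_E\otimes I_d$ is a first-order statement over the reals, and so is decidable. Hence, among quantum tiles in $\F_2^n$, the least ancilla dimension is not bounded by any computable function of $n$. That a spectral product can have a non-spectral factor was shown by Somlai \cite{Som}.\\

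\noindent{\bf Remark:} The inner distribution $a$ of a complement of $E$ satisfies $a\geq0$, $a(0)=1$ and $1_E*a=1$, and its Fourier transform is nonnegative by Theorem \ref{t_dual}. It is thus a weak positive definite tiling in the sense of \cite{KLMS}. In $\F_2^n$ the existence of such a function is decided by a linear program. By Theorem \ref{t_undec}, some set has one and is not a quantum tile. No Cartesian product with that set as a factor is a tile or spectral in a finite abelian group. For finite groups, this strengthens the main result of \cite{KLMS}.

\section{Capacities of quantum tiles}

Recall from \cite{DSW} that $\widetilde\al_U(S)$ is the largest number of unitaries $U_m$ such that, for some state $\rho$, we have $U_m\rho U_{m'}^\dag\in S^\perp$ whenever $m\neq m'$. The number $\widetilde\al(S)\geq\widetilde\al_U(S)$ counts the messages that can be sent without error using arbitrary shared entanglement and arbitrary encodings. Put $C_{0E}(S)=\lim_r\frac1r\log\widetilde\al(S^{\otimes r})$.

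Over many uses the ancilla costs nothing, because the channel can supply it and then reuse it. This is the idea of catalytic error correction \cite{BDH}.

\begin{thm}\label{t_cap}
If $E$ has a packing of size $\nu>0$, then $Q_0(S_E)\geq\log\nu$. If $E$ is a quantum tile, then
\[
Q_0(S_E)=\log\frac{|\G|}{|E|},\qquad C_{0E}(S_E)=\lim_{r\to\infty}\frac1r\log\widetilde\al_U(S_E^{\otimes r})=\log\frac{|\G|^2}{|E|}.
\]
\end{thm}

\begin{proof}
Let $K_r\geq1$ be the largest dimension of a pure code for $S_E^{\otimes r}$. We claim that $K_r\geq c\nu^r$ for some $c>0$. We may assume that $\nu>1$. The projections of the packing are then not mutually orthogonal, so there is $t\notin E-E$. The classical code $\{0,t\}$ gives $K_r\geq2^r$.

Let $d$ be the dimension of the packing, and put $j=\lfloor K_r/d\rfloor$. A pure code for $S_E^{\otimes r}$ of dimension $dj$ compresses $S_E^{\otimes(r+1)}$ to $S_E\otimes I_d\otimes I_j$. Inside this compression, take the code of Lemma \ref{l_pack}(2) tensored with $\C^j$. It is pure for $S_E^{\otimes(r+1)}$, so $K_{r+1}\geq\nu dj\geq\nu(K_r-d)$. With $c_0=\nu d/(\nu-1)$, this reads $K_{r+1}-c_0\geq\nu(K_r-c_0)$. Since $K_r>c_0$ for large $r$, the claim follows. Together with \eqref{e_ham}, it proves the statements about $Q_0$.

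Let $\eC$ be a pure code of dimension $K_r$. Its translates $X^e\eC$, $e\in E^r$, are mutually orthogonal. Let $\rho$ be the maximally mixed state on their sum. The block diagonal operators on this sum form the algebra $\C^{|E|^r}\otimes M_{K_r}$. Tensoring the characters of a cyclic group with the Weyl matrices gives an orthogonal basis of $|E|^rK_r^2$ unitaries $U_m$ of this algebra. Extend them by the identity. Each $U_m\rho U_{m'}^\dag$ is block diagonal, so by purity it is orthogonal to $X^t$ for $0\neq t\in E^r-E^r$. It is also traceless for $m\neq m'$. For a quantum tile we obtain $\widetilde\al_U(S_E^{\otimes r})\geq c^2(|\G|^2/|E|)^r$.

Conversely, let $\omega_1,\dots,\omega_M$ be the encoded states of an entanglement-assisted code. They have the same marginal $\sigma$ on the receiver's side. Summing the conjugates of $\omega_m$ by all $|\G|^2$ Weyl operators of $\G$ gives $|\G|\,I\otimes\sigma$. The $X^e$ are among these operators, so
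\[
(\eN_E\otimes\mathrm{id})(\omega_m)\leq\frac{|\G|}{|E|}\,I\otimes\sigma.
\]
The $M$ outputs have orthogonal supports. Take the trace against the support of the $m$-th output and sum over $m$. This gives $M\leq|\G|^2/|E|$. The same argument applies to $E^r$.
\end{proof}

\noindent{\bf Remark:} If there is a Hadamard matrix of order $n+1$, its normalized rows show that the Hamming ball of radius $1$ in $\F_2^n$ is spectral. The channel that flips at most one of $n$ qubits then has $Q_0=n-\log(n+1)$. This includes $n=11$, where no perfect binary single-error-correcting code exists.

\section{Stabilizer and codeword stabilized codes}

A code is \emph{codeword stabilized} \cite{CSSZ} if it is spanned by a subset of the joint eigenbasis of a maximal abelian group of Pauli operators. Stabilizer codes are a special case. For $E\subseteq\F_2^n$, let $R_{\rm st}(E)\leq R_{\rm cws}(E)$ be the suprema of $\frac1r\log\dim\eC$ over all $r$ and all stabilizer, respectively codeword stabilized, codes $\eC$ for $S_E^{\otimes r}$.

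\begin{thm}\label{t_gap}
Every nonempty $E\subseteq\F_2^n$ satisfies $Q_0(S_E)\leq(n+R_{\rm st}(E))/2$. For all $m,k\geq1$ and $n=(2k+1)m+\lceil\log k\rceil+2$, there is an explicit quantum tile $E\subseteq\F_2^n$ with
\[
Q_0(S_E)=km,\qquad R_{\rm cws}(E)\leq k\log(2m+2),\qquad R_{\rm st}(E)\leq2k.
\]
In particular, $k=m$ gives $Q_0(S_E)=n/2-O(\sqrt n)$ and $R_{\rm cws}(E)=O(\sqrt n\log n)$.
\end{thm}

\begin{lemma}\label{l_cws}
Let $E\subseteq\G=\F_2^n$. If $S_E$ has a codeword stabilized code of dimension $K$, then $E$ has a classical code with at least $K$ words. For a stabilizer code, the classical code can be chosen linear.
\end{lemma}

\begin{proof}
The operators $X^t$ permute the rays of the eigenbasis. All rays have the same stabilizer $L\leq\G$, which acts on each ray by a character. This character is constant on orbits. An orbit has $2^n/|L|$ rays, which is also the dimension of each joint eigenspace of $L$. So distinct orbits have distinct characters.

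Write $L=L_1\oplus L_2$, where $L_1$ is spanned by $L\cap(E-E)$. The characters of the rays in the code agree on $L_1$, so these rays lie in at most $|L_2|$ orbits. One orbit contains at least $K/|L_2|$ of them. Write them as the rays of $X^cu$, $c\in C_0$, where $u$ is in the code and the elements of $C_0$ are distinct modulo $L$. For distinct $c,c'\in C_0$, the code condition shows that $c+c'+L$ misses $E-E$. Also $L_2\cap(E-E)=\{0\}$. Hence $C_0+L_2$ is a classical code with at least $K$ words. For a stabilizer code, $C_0+L$ is the subspace of all $t$ such that $X^t$ commutes with the stabilizer, so $C_0$ can be chosen linear.
\end{proof}

Let $\Omega=\F_2^m\times\F_2^m$, with the quadratic form $q(x,y)=x\cdot y$.

\begin{lemma}\label{l_cliff}
The $m$-dimensional subspaces of $\Omega$ on which $q$ vanishes have a common complement.
\end{lemma}

\begin{proof}
Put $D=2^m$. Define real orthogonal $D\times D$ matrices by $W_{(x,y)}|u\ra=(-1)^{y\cdot u}|u+x\ra$. Then $W_g^TW_h=\pm W_{g+h}$. Moreover, $W_t$ is traceless if $t\neq0$ and symmetric if $q(t)=0$. Let $\gamma_1,\dots,\gamma_D$ be anticommuting Hermitian unitaries on $\C^s$, where $s=2^{D/2}$. Define $J:\C^s\to\C^D\otimes\C^s$ by $Jv=D^{-1/2}\sum_i|i\ra\otimes\gamma_iv$. For every symmetric matrix $M$,
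\[
J^\dag(M\otimes I)J=\frac1D\sum_{i,j}M_{ij}\gamma_i\gamma_j=\frac{\tr M}D\,I.
\]
So $J$ is an isometry. The projections $P_g$ onto the ranges of $(W_g\otimes I)J$ satisfy $P_gP_h=0$ whenever $g\neq h$ and $q(g+h)=0$. They are therefore a packing for each subspace in the statement. Their size is $D^2s/(Ds)=D=|\Omega|/2^m$, so Lemma \ref{l_pack} applies.
\end{proof}

Anticommuting unitaries are used here as in Tsirelson's work on correlations \cite{Tsi}. The rank argument below is that of Haemers \cite{Hae}. Leung et al.\ \cite{LMMOR}, following Peeters, applied it to symplectic graphs and compared it with representations obtained from the root systems $E_7$ and $E_8$.

\begin{proof}[Proof of Theorem \ref{t_gap}]
A maximal linear classical code $C$ satisfies $C+(E-E)=\F_2^n$, and it spans a stabilizer code. Thus $R_{\rm st}(E)\geq n-2\log|E|$, and the first assertion follows from \eqref{e_ham}.

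For $a\in\F_2^m$ put $L_a=\la a\ra\times a^\perp$, and put $L_\infty=\F_2^m\times\{0\}$. These subspaces are as in Lemma \ref{l_cliff}; let $P$ be a common complement. The $L_a$ cover the zeros of $q$, and $L_0+L_\infty=\Omega$. For $1\leq j\leq k$ and $a\in\F_2^m$, define a subset of $\Omega^k$ by
\[
M_{j,a}=\{e:\,e_j=0,\ e_i\in L_\infty\ \forall\,i\neq j\}\cup\{e:\,0\neq e_j\in L_a,\ e_i\in L_0\ \forall\,i\neq j\}.
\]
The family $P_{g_1}\otimes\cdots\otimes P_{g_k}$ is a complement of $L_0^k$ and of $L_\infty^k$. It is also a complement of $M_{j,a}$: in \eqref{e_tile}, sum first over the coordinates $i\neq j$ and then over $e_j\in L_a$. Let $T=\{t\in\Omega^k:q(t_i)=0\ \forall\,i\}$. If $0\neq t\in T$, choose $j,a$ with $0\neq t_j\in L_a$. Then $t\in M_{j,a}-M_{j,a}$.

Let $A_0=\F_2^{m+\lceil\log k\rceil}$ and $A=A_0\times\F_2^2$. We assign layers to the four cosets of $A_0$. The first coset carries all the sets $M_{j,a}$, with repetitions. The second carries only $L_\infty^k$, and the third only $L_0^k$. The fourth carries one copy of $L_\infty^k$ and otherwise $L_0^k$. By Lemma \ref{l_layer}, the resulting set $E\subseteq\Omega^k\times A=\F_2^n$ is a quantum tile. Theorem \ref{t_cap} gives $Q_0(S_E)=km$.

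Every nonzero $b\in A$ is the difference between the index of a layer $L_\infty^k$ and that of a layer $L_0^k$. If $b\in A_0$, use the fourth coset. Otherwise, translation by $b$ exchanges two of the last three cosets, and these contain different numbers of layers $L_\infty^k$. So $\Omega^k\times\{b\}\subseteq E-E$ for $b\neq0$. Altogether, $T\times A\subseteq E-E$.

The polynomial $p(t,b)=\prod_i(1+q(t_i))$ over $\F_2$ has degree $2k$, equals $1$ at $0$, and vanishes outside $E-E$. For $g=(x,y)$ and $g'=(x',y')$,
\[
1+q(g+g')=(1+q(g))+q(g')+x\cdot y'+y\cdot x',
\]
so this matrix has rank at most $2m+2$ over $\F_2$. Let $C$ be a classical code for $E^r$. The matrix $(p^{\otimes r}(c+c'))_{c,c'\in C}$ is the identity, and hence $|C|\leq(2m+2)^{kr}$. If $C$ is linear, then $p^{\otimes r}$ restricts on $C$ to the indicator function of $0$, which has degree $\dim C$. Hence $\dim C\leq2kr$. Now apply Lemma \ref{l_cws} to $E^r$.
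\end{proof}

\section{Non-additivity}

The last result combines the two parts of Lemma \ref{l_bounds}. Applying different bounds to a graph and to its complement is the method of Haemers \cite{Hae} and Alon \cite{Alon}. Haviv \cite{Hav} compared rank and the theta function in this way on generalized Kneser graphs.

\begin{thm}\label{t_nonadd}
For every positive multiple $n$ of $20$ there are $E_1,E_2\subseteq\F_2^{2n}$ such that $Q_0(S_{E_1}\otimes S_{E_2})\geq n$, while
\[
Q_0(S_{E_1})\leq\log(n+1),\qquad Q_0(S_{E_2})\leq0.91n+\log(n+1).
\]
\end{thm}

\begin{proof}
Put $w=n/10$, which is even. Let $T_1\subseteq\F_2^n$ consist of the vectors of weight different from $w$, and $T_2$ of those of weight $0$ or $w$. Set
\[
E_i=(\{0\}\times\F_2^n)\cup\{(t,t):t\in T_i\}.
\]
Then $E_i-E_i$ contains $T_i\times\F_2^n$, and it meets $\F_2^n\times\{0\}$ exactly in $T_i\times\{0\}$. Since $T_1\cap T_2=\{0\}$, the $2^n$ words $((g,0),(g,0))$ form a classical code for $E_1\times E_2$.

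Identify $\F_2^n$ with its dual. If a function $f$ is a combination of the characters $(-1)^{t\cdot y}$ with $t\in T_i$, then $f\otimes1_{\{0\}}\in S_{E_i}$. So we may apply Lemma \ref{l_bounds} with the support and the values of $f$. The function $f_1(y)=\sum_t(w-|t|)(-1)^{t\cdot y}$ uses only $T_1$. It is supported on $|y|\leq1$ and has sum $2^nw$. This gives the first upper bound.

Let $\kappa_j(y)=\sum_{|t|=j}(-1)^{t\cdot y}$ and $u=n-2|y|$. The Krawtchouk recurrence is $(j+1)\kappa_{j+1}=u\kappa_j-(n-j+1)\kappa_{j-1}$. It shows that $w!\,\kappa_w$, as a polynomial in $u$, is the characteristic polynomial of a symmetric tridiagonal matrix. This matrix has zero diagonal and off-diagonal entries $\sqrt{j(n-j+1)}<3w$, for $1\leq j<w$. Since $w$ is even, $\kappa_w(y)$ can be negative only if $|u|<6w$, that is, $2w<|y|<n-2w$. In that range, Parseval's identity $\sum_y\kappa_w(y)^2=2^n\binom nw$ gives
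\[
|\kappa_w(y)|\leq\beta:=\Big(2^n\binom nw\Big/\binom n{2w}\Big)^{1/2}.
\]
Hence $f_2=\kappa_w+\beta$ is nonnegative, and it uses only $T_2$. With $h$ the binary entropy, $\binom nj\geq2^{nh(j/n)}/(n+1)$. Therefore
\[
\frac{\sum_yf_2(y)}{f_2(0)}\leq\frac{2^n\beta}{\binom nw}\leq(n+1)\,2^{n(3-h(0.1)-h(0.2))/2}.
\]
Since $h(0.1)+h(0.2)>1.19$, the second upper bound follows.
\end{proof}

\section{Open problems}

Several questions remain.

\begin{enumerate}
\item Is it decidable whether $Q_0(S_E)=\log(|\G|/|E|)$? We know that being a quantum tile is sufficient, but not whether it is necessary.

\item The proof of Theorem \ref{t_cap} uses pure codes only. Is there a set $E$ for which impure codes achieve a larger asymptotic rate?

\item Is every quantum tile a Cartesian factor of a spectral set in a finite abelian group? Theorem \ref{t_undec} proves this for the sets constructed there.

\item Which balls in Hamming schemes are quantum tiles? In particular, is there a ball of radius $1$ and length greater than $1$ that is a quantum tile, over an alphabet whose size is not a prime power?
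\end{enumerate}

\end{document}
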